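# A retraction bound for complex projective algebraic sets and an application to exclusion algorithms

Claude

*Autonomous unpublished manuscript*

Let $V\subset\mathbb P^n(\mathbb C)$ be the zero set of a system of integer forms of degree $d\ge2$, and let $L$ be the sum of the absolute values of the coefficients. No hypothesis is made on the dimension, the singularities or the multiplicities. We prove that the points of normalized residual at most $\eta$ lie in a neighbourhood which deformation retracts onto $V$, where $\log(1/\eta)=O(n^2(2d-1)^n(\log L+nd\log d))$. When $V$ is disconnected, we also prove that the distances from each connected component to the rest of $V$ have product at least $(21n^2dL)^{-4(n+1)^3d^n}$. For fixed $n$, the coefficient of $\log L$ has the optimal order $d^n$ in both results. We deduce a depth at which an exclusion algorithm determines the homology of $V$.

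**Keywords:** separation bound, singular solutions, deformation retract, homotopy method, exclusion algorithm.

**AMS subject classification:** 65H10, 14Q20.

## 0. Introduction

Let $n\ge1$ and $d\ge2$. Our object is the set $V\subset\mathbb P^n(\mathbb C)$ of solutions of

$$P(x)=0,\qquad P=(P_1,\ldots,P_s),$$

where the $P_j\in\mathbb Z[x_0,\ldots,x_n]$ are nonzero forms of degree $d$ and $s\ge1$ is arbitrary.

We write $\|x\|$ for the max-norm of a vector and $|G|_1$ for the sum of the absolute values of the coefficients of a polynomial $G$. We set

$$L=\sum_{j=1}^s|P_j|_1,\qquad \psi(x)=\frac{\|P(x)\|}{\|x\|^d},\qquad T(\epsilon)=\{x\in\mathbb P^n(\mathbb C):\psi(x)\le\epsilon\}.$$

Thus $T(\epsilon)$ is the set of solutions up to the residual $\epsilon$. An equation of degree $d_j<d$ can be replaced by the equations $x_i^{d-d_j}P_j=0$, $0\le i\le n$. This keeps $V$ and multiplies $L$ by at most $n+1$.

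The distance between two projective points is the sine of their Hermitian angle, and $\mathrm H_*$ denotes singular homology with any coefficients. We shall prove the following result.

**Main theorem**

*Let $P$ be as above and define $\eta$ by*

$$\log\frac1\eta=10(n+1)^2(2d-1)^n\bigl(\log L+3(n+1)d\log 2d\bigr).$$

*(1) There are compact sets $N(\epsilon)$, $0<\epsilon\le1$, such that*

$$T(\eta\epsilon)\subset N(\epsilon)\subset T(\epsilon)$$

*and $V$ is a strong deformation retract of each $N(\epsilon)$. In particular $V$ is a retract of $T(\eta)$. For $0<\epsilon\le\eta$, inclusion identifies $\mathrm H_*(V)$ with the image of $\mathrm H_*(T(\eta\epsilon))\to \mathrm H_*(T(\epsilon))$.*

*(2) Suppose that $V$ has $k\ge2$ connected components $V_1,\ldots,V_k$, of any dimensions. Let $\delta_j$ be the distance from $V_j$ to $V\setminus V_j$. Then*

$$\delta_1\cdots\delta_k\ \ge\ (21n^2dL)^{-4(n+1)^3d^n}.$$

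*(3) For fixed $n$ and $d$, there are systems with $L\to\infty$ for which $V$ is not a retract of $T(L^{1-d^n/4+o(1)})$ and $\delta_1\cdots\delta_k\le L^{-d^n/2+o(1)}$.*

The question comes from Yakoubsohn's paper [17]. An exclusion algorithm removes balls that contain no solution, and one must know when the remaining balls describe the solution set correctly. Around a simple solution, [17, section 4] provides a ball of unicity. Its radius, like that of Dedieu [9], involves the inverse of the Jacobian matrix. It is therefore unavailable at a multiple solution or on a curve of solutions. In positive dimension there is also more to preserve than the number of components, since a small cycle of $V$ may be filled in. Part (1) gives an accuracy at which no component is merged and no cycle is lost.

For isolated solutions of arbitrary multiplicity, the best published bounds that we know are of the Davenport–Mahler–Mignotte type, due to Emiris, Mourrain and Tsigaridas [11]. They project the solutions on a line, and for dense systems the coefficient of $\log L$ is of order $nd^{2n-1}$. In part (2) this coefficient is $4(n+1)^3d^n$, and the components need not be points. We do not treat the sparse systems which [11] also covers.

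For components of positive dimension, Jeronimo, Perrucci and Tsigaridas [13] give a distance bound in $\mathbb R^m$ with an exponent of order $d^{2m}$ for fixed $m$. This is $d^{4n}$ in $\mathbb C^n$.

Concerning the whole topology, Durfee [10] shows that sufficiently small algebraic neighbourhoods have the homotopy type of the set. Basu and Vorobjov [1] obtain radii controlling homotopy types with exponent $d^{O(n)}$. The direct way of making [10] explicit is to bound the critical values of $\sum|P_j|^2$. This function has degree $2d$ on a space of real dimension $2n$, so the exponent obtained is about $(2d)^{2n}$. Part (1) replaces it by essentially its square root. Bounds in terms of a condition number, as in [3], require regular equations.

Two limitations should be noted. We do not assert that $T(\epsilon)$ itself deformation retracts onto $V$, because the proof changes the norms that define the residual. Also, the theorem concerns complex solutions and not their real locus.

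Several tools are borrowed. Perturbed resultants go back to Canny [4], and lemma 1.4 is a relative of the parametric Nullstellensatz of [7]. Polydiscs with widely separated radii in generic coordinates were used by Lê [14] in the local study of singularities. Section 4 uses Hartogs' argument on the radius of convergence of a series with parameters. Reading homology as an image between two scales is standard in persistence theory [5].

Section 1 gathers the algebraic lemmas. Sections 2 (critical values) and 3 (retraction) prove part (1). Section 4 (separation) proves part (2) by means of the classical homotopy, and depends only on section 1. Section 5 proves part (3), and section 6 returns to exclusion algorithms.

## 1. Preliminary lemmas

We begin with known facts on resultants.

**Lemma 1.1**

*(1) [8, propositions 3.4 and 3.15] Let $\mathcal A_0,\ldots,\mathcal A_k\subset\mathbb N^k$ be finite and nonempty. Let $\mathrm{MV}_i$ be the mixed volume of the convex hulls of the $\mathcal A_j$, $j\ne i$, and suppose that some $\mathrm{MV}_i$ is nonzero. The sparse resultant of polynomials $G_i$ supported on the $\mathcal A_i$ is a nonzero integer polynomial, homogeneous of degree $\mathrm{MV}_i$ in the coefficients of $G_i$. It vanishes when the $G_i$ have a common zero in $(\mathbb C^*)^k$. Its coefficients have absolute value at most $\prod_i(\#\mathcal A_i)^{\mathrm{MV}_i}$.*

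*(2) Let $G_0,\ldots,G_n$ be polynomials in $n$ variables, of formal degrees $e_0,\ldots,e_n\ge1$. Their classical resultant vanishes exactly when their homogenizations have a common projective zero. By [16, lemma 1.3],*

$$|\mathrm{Res}(G_0,\ldots,G_n)|\le\prod_i|G_i|_1^{\,e_0\cdots e_n/e_i}.$$

*If the resultant $R$ of the leading forms of $G_1,\ldots,G_n$ is nonzero, then by [6, chapter 3]*

$$\mathrm{Res}(G_0,\ldots,G_n)=\pm R^{e_0}\prod_xG_0(x),\tag{1}$$

*where $x$ runs over the common zeros of $G_1,\ldots,G_n$, counted with multiplicity.*

For a polynomial map $G:\mathbb C^a\to\mathbb C^b$, let $C(G)$ be the set of limits of convergent sequences $(z_l,G(z_l)/t_l)$ with $t_l\ne0$ and $t_l\to0$. This is the normal cone of [12, chapter 5].

**Lemma 1.2**

*Let $Z=G^{-1}(0)$. Then $C(G)$ is algebraic, its irreducible components have dimension $a$, and $Z\times\{0\}\subset C(G)\subset Z\times\mathbb C^b$.*

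*Proof*

The inclusions are immediate. The set $\{(z,G(z)/t,t):t\ne0\}$ is constructible and irreducible of dimension $a+1$. Its Euclidean and Zariski closures therefore agree. The set $C(G)$ is cut out in this closure by the function $t$, which is not identically zero. Krull's theorem gives the dimension. □

**Lemma 1.3**

*For a $b\times m$ matrix $A$, define $\pi_A(\xi,v)=v+A\xi$ on $\mathbb C^m\times\mathbb C^b$.*

*(1) If $W$ is algebraic of dimension at most $b$, then $\pi_A$ is proper on $W$ for generic $A$.*

*(2) If $W$ is constructible of dimension at least $b$, then $\pi_A(W)$ is dense in $\mathbb C^b$ for generic $A$.*

*Proof*

The kernels of the $\pi_A$ form a dense open subset of the Grassmannian. In case (1), the points at infinity of $W$ form a set of dimension at most $b-1$. A generic kernel avoids them, and $\pi_A$ is then finite on $W$. In case (2), apply this to the closure of a locally closed subset of $W$ of dimension exactly $b$. □

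The next lemma eliminates variables even when the resultant vanishes identically.

**Lemma 1.4**

*Let $G_0,\ldots,G_k\in\mathbb Z[u,z]$, where $u\in\mathbb C^a$ and $z=(\xi,y)\in\mathbb C^m\times\mathbb C^{k-m}$. Assume the following.*

- *As a polynomial in $z$, $G_i$ is supported on a set $\mathcal A_i$ containing the exponents of $1,\xi_1,\ldots,\xi_m$.*
- *We have $\#\mathcal A_i\le K$, $|G_i|_1\le K$, $\deg_uG_i\le e$ and $1\le\sum_i\mathrm{MV}_i\le D$.*
- *The projection $Y$ of $\{G=0\}$ to $\mathbb C^a$ is not Zariski dense.*

*Then there is a nonzero $\Theta\in\mathbb Z[u]$ with $\deg\Theta\le eD$ and $|\Theta|_1\le(2K^2)^D$ having the following property. If for some $\xi^0$ the system $G(u^0,\xi^0,y)=0$ has exactly one solution $y$, then $\Theta(u^0)=0$.*

*Proof*

For $k=0$ take $\Theta=G_0$. Otherwise let $E_i(z)$ be the polynomial with support $\mathcal A_i$ and indeterminate coefficients. The sparse resultant of the $G_i+tE_i$ is a nonzero polynomial, which we write as

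$$R(u,E,t)=t^\kappa\bigl(R_0(u,E)+tR_1(u,E)+\cdots\bigr),\qquad R_0\ne0.$$

By lemma 1.1 we have $\deg_uR\le eD$ and $|R|_1\le K^D(2K)^D$. Let $\Theta$ be a nonzero coefficient of $R_0$ as a polynomial in $E$. It suffices to show that $R_0(u^0,E)=0$ for every complex value of $E$.

Let $y^0$ be the solution in the statement. Choose an irreducible component of $C(G)$ through $\omega=(u^0,\xi^0,y^0,0)$. It has dimension $a+k$ and projects into $Y$, whose dimension is at most $a-1$. Its fibre over $u^0$ therefore has an irreducible component $W\ni\omega$ of dimension at least $k+1$.

Fix $E$ and consider on $W$ the map

$$(u^0,\xi,y,v)\mapsto\bigl(\xi,\;v+E(\xi,y)\bigr)\in\mathbb C^m\times\mathbb C^{k+1}.$$

Its fibre through $\omega$ is a single point, since $\xi=\xi^0$ forces $y=y^0$ and then $v=0$. Hence its image has dimension at least $k+1$. By lemma 1.3(2), there are an arbitrarily small matrix $A$ and vector $c$, and a point $(u^0,z,v)\in W$, such that

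$$v+E'(z)=0,\qquad\text{where }E'=E+A\xi+c.$$

The components of $E'$ have the allowed supports.

Write $(u^0,z,v)$ as the limit of $(u_l,z_l,G(u_l,z_l)/t_l)$. After a small displacement we may assume $z_l\in(\mathbb C^*)^k$. The vectors $c_l=-G(u_l,z_l)/t_l-E'(z_l)$ tend to zero, and the system $G(u_l,\cdot)+t_l(E'+c_l)$ vanishes at $z_l$. Thus $R(u_l,E'+c_l,t_l)=0$. Dividing by $t_l^\kappa$ and passing to the limit gives $R_0(u^0,E')=0$. Finally let $E'$ tend to $E$. □

## 2. Critical values

We shall use the constants

$$D_m=(2m+1)(2d-1)^m,\qquad K=dL(n+1)^{d+1},\qquad S=4^{n+1}(d+1)D_n,$$

$$\Lambda=2K^2(S+1)^{d+1},\qquad \rho_m=\Lambda^{-D_m}\quad(0\le m\le n).$$

Let $0\le m\le n$ and $1\le p\le m+1$. To vectors $b_1,\ldots,b_p\in\mathbb C^s$ and $c_0,\ldots,c_m\in\mathbb C^{n+1}$ we attach the map $f:\mathbb C^m\to\mathbb C^p$ given by

$$f_j(\xi)=b_j\cdot P(c_0+\xi_1c_1+\cdots+\xi_mc_m),$$

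where the dot product is bilinear. We call $u=(b,c,\lambda)$ *critical* if $\lambda\in\mathbb C\setminus\{0\}$ and there is a point $\xi$ such that:

- $f(\xi)=(\lambda,0,\ldots,0)$;
- the forms $Df_1(\xi),\ldots,Df_{p-1}(\xi)$ are independent, and $Df_p(\xi)$ belongs to their span.

For $p=1$ the second condition means $Df_1(\xi)=0$.

**Proposition 2.1**

*There is a polynomial $\theta_{mp}\in\mathbb Z[b,c,\lambda]$ which vanishes at every critical $u$ and satisfies*

$$\theta_{mp}(b,c,0)\not\equiv0,\qquad\deg\theta_{mp}\le(d+1)D_m,\qquad|\theta_{mp}|_1\le(2K^2)^{D_m}.$$

*Proof*

We apply lemma 1.4 to the $m+p$ polynomials

$$f_1-\lambda,\quad f_2,\ \ldots,\ f_p,\qquad \frac{\partial f_p}{\partial\xi_i}+\sum_{j<p}y_j\frac{\partial f_j}{\partial\xi_i}\quad(1\le i\le m)$$

in the $m+p-1$ unknowns $(\xi,y)$. Their degree in $u$ is at most $d+1$. As a polynomial in all its variables, $f_j$ satisfies $|f_j|_1\le L(n+1)^d$. So the norms are at most $K$.

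For the first $p$ supports we take the monomials in $\xi$ of degree at most $d$. For the others we take the monomials in $\xi$ of degree at most $d-1$, multiplied by $1,y_1,\ldots,y_{p-1}$. Each support has at most $K$ elements, and contains $1,\xi_1,\ldots,\xi_m$ because $d\ge2$. The bihomogeneous Bézout formula gives

$$\sum_i\mathrm{MV}_i=p\binom m{p-1}d^{p-1}(d-1)^{m-p+1}+m\binom{m-1}{p-1}d^p(d-1)^{m-p},$$

where the second term is absent if $p=m+1$. This number is positive, and it is at most $D_m$ by the binomial theorem.

We now check that $Y$ is not dense. Let $\Sigma$ be the set of $(b,c,v)$ such that $v=f(\xi)$ at a point where $Df$ has rank less than $p$. It is constructible, and it has measure zero by Sard's theorem. Hence its Zariski closure is a proper subset. This closure is invariant under $(b,c,v)\mapsto(gb,c,gv)$ for $g\in GL_p(\mathbb C)$. If $Y$ were dense, the closure would contain all points $(b,c,(\lambda,0,\ldots,0))$. Their orbits fill the whole space, which is a contradiction.

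At a critical $u$, the point $\xi$ determines $y$ uniquely. So the polynomial $\Theta$ of lemma 1.4 vanishes at $u$. We obtain $\theta_{mp}$ by dividing $\Theta$ by the largest possible power of $\lambda$. □

Let $B$ be a matrix with rows $B_0,\ldots,B_n\in\mathbb C^s$, and $M$ a matrix with columns $M_0,\ldots,M_n\in\mathbb C^{n+1}$. For nonempty sets $I,J\subset\{0,\ldots,n\}$, put $m=n+1-\#I$ and $p=\#J$. We call the pair $(I,J)$ *admissible* if $p\le m+1$. We then define $u_{IJ}=(b,c,0)$ by

$$(b_1,\ldots,b_p)=(B_j)_{j\in J},\qquad c_0=M_{\min I},\qquad(c_1,\ldots,c_m)=(M_i)_{i\notin I},$$

with the indices in increasing order.

**Lemma 2.2**

*One can choose $B$ and $M$ with integer entries in $[0,S]$ and $\det M\ne0$ so that, for every admissible pair, no $u$ with $\|u-u_{IJ}\|\le\rho_m$ is critical.*

*Proof*

The vectors forming $u_{IJ}$ are distinct rows of $B$ and distinct columns of $M$. So $\theta_{mp}(u_{IJ})$ is a nonzero polynomial in the entries of these matrices. There are fewer than $4^{n+1}$ admissible pairs. The product of all these polynomials and of $\det M$ thus has degree at most $S$, and it is nonzero at some integer point with coordinates in $[0,S]$. At that point $|\theta_{mp}(u_{IJ})|\ge1$ for every admissible pair.

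Put $e=(d+1)D_m\le S$. If $\|u-u_{IJ}\|\le\rho_m$, then

$$|\theta_{mp}(u)-\theta_{mp}(u_{IJ})|\le(2K^2)^{D_m}\,e\,(S+1)^{e-1}\rho_m<\Lambda^{D_m}\rho_m=1.$$

Hence $\theta_{mp}(u)\ne0$. □

## 3. Retraction

We fix $B$ and $M$ as in lemma 2.2 and put

$$\mu=\rho_n/\Lambda,\qquad\nu=\rho_{n-1}/\Lambda.$$

Since $d(D_{n-1}+1)\le D_n$, we have

$$\nu^d\ge\rho_n=\Lambda\mu.\tag{2}$$

For $0<\sigma<1$ and $v\in\mathbb C^{n+1}$, let $\|v\|_\sigma=\max_i\sigma^{-i}|v_i|$. Then $\|v\|\le\|v\|_\sigma\le\sigma^{-n}\|v\|$. An index is *active* if it attains this maximum. If $v\ne0$ and $i<i'$ are both active, then

$$0<|v_{i'}|\le\sigma|v_i|.\tag{3}$$

We measure values with $\|\cdot\|_\mu$ and points with $\|\cdot\|_\nu$. By (3), a small change of parameters turns a critical point of the resulting residual into a critical $u$ in the sense of section 2. This is the idea of the next lemma.

**Lemma 3.1**

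*Let $B'$ be a complex matrix whose entries differ from those of $B$ by at most $\rho_n/2$, and put $F(w)=B'P(Mw)$. Suppose that*

$$0<\|F(w)\|_\mu\le\mu^{n+1}\|w\|_\nu^d.$$

*Let $J$ be the set of active indices of $F(w)$ and $I$ that of $w$. Then the forms $DF_j(w)$, $j\in J$, are linearly independent on the subspace $\{\dot w:\dot w_i=0\text{ for }i\in I\}$.*

*Proof*

This subspace has dimension $m=n+1-\#I$. Suppose that the restricted forms are dependent, and replace $J$ by a minimal dependent subset $\{j_1<\cdots<j_p\}$. Then $p\le m+1$, so $(I,J)$ is admissible.

By homogeneity we may assume $w_{\min I}=1$, so that $\|w\|_\nu\le\nu^{-n}$. Define $u=(b,c,\lambda)$ by

$$\lambda=F_{j_1}(w),\qquad b_1=B'_{j_1},\qquad b_l=B'_{j_l}-\frac{F_{j_l}(w)}{\lambda}B'_{j_1}\quad(2\le l\le p),$$

$$c_0=\sum_{i\in I}w_iM_i,\qquad(c_1,\ldots,c_m)=(M_i)_{i\notin I}.$$

Here $\lambda\ne0$ because $j_1$ is active.

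At $\xi=(w_i)_{i\notin I}$ we have $c_0+\sum\xi_ic_i=Mw$, and hence $f(\xi)=(\lambda,0,\ldots,0)$. The forms $Df_l(\xi)$ arise from the restricted forms $DF_{j_l}(w)$ by subtracting multiples of the first from the others. By minimality, the first $p-1$ are independent and the last belongs to their span. So $u$ is critical.

We now estimate $u-u_{IJ}$.

- By (2), $|\lambda|\le\mu^{n+1}\nu^{-nd}\le\mu\le\rho_m$.
- By (3), $\|b_l-B_{j_l}\|\le\rho_n/2+\mu(S+1)\le\rho_n\le\rho_m$.
- If $m=n$, then $c_0=M_{\min I}$. If $m<n$, then (3) gives $\|c_0-M_{\min I}\|\le n\nu S\le\rho_{n-1}\le\rho_m$.

This contradicts lemma 2.2. □

We introduce the modified residual

$$\varphi(x)=\mu^{-n-2}\,\frac{\|BP(x)\|_\mu}{\|M^{-1}x\|_\nu^d}.$$

It is a continuous function on $\mathbb P^n(\mathbb C)$.

**Lemma 3.2**

*We have $\psi\le\varphi\le\psi/\eta$ everywhere.*

*Proof*

We first show that

$$\|BP(x)\|\ge\mu\|P(x)\|.\tag{4}$$

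Suppose that (4) fails at $x$, and choose $l$ with $|P_l(x)|=\|P(x)\|>0$. Put $v=t(1,\mu,\ldots,\mu^n)$ with $t>0$. Let $B'$ be obtained by adding $(v-BP(x))/P_l(x)$ to column $l$ of $B$.

For small $t$ the entries change by less than $\mu\le\rho_n/2$. Moreover $B'P(x)=v$ and $\|v\|_\mu=t$. So lemma 3.1 applies at $M^{-1}x$, and all $n+1$ indices of $v$ are active. It yields $n+1$ independent forms on a space of dimension at most $n$. This contradiction proves (4).

Let $w=M^{-1}x$. We have $\|x\|\le(n+1)S\|w\|$, and Cramer's rule gives $\|w\|\le((n+1)S)^n\|x\|$. Since $((n+1)S)^d\le\Lambda$, inequality (2) gives

$$\Lambda^{-1}\|x\|^d\le\|w\|_\nu^d\le\nu^{-nd}\Lambda^n\|x\|^d\le\mu^{-n}\|x\|^d.$$

From (4) and $sS\le LS\le\Lambda$ we get

$$\mu\|P(x)\|\le\|BP(x)\|_\mu\le\mu^{-n}\Lambda\|P(x)\|.$$

As $\Lambda^2\le1/\mu$, it follows that $\psi\le\varphi\le\mu^{-2n-3}\psi$.

It remains to compare the constants. We have $S+1\le(2d)^{3n+2}$ and $2K^2\le L^2(2d)^{2+n(d+1)}$. Therefore $\Lambda\le L^2(2d)^{6(n+1)d}$. Also $(2n+3)(D_n+1)\le5(n+1)^2(2d-1)^n$. These inequalities give $\mu^{2n+3}\ge\eta$. □

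We can now prove part (1) of the main theorem. Put $N(\epsilon)=\{\varphi\le\epsilon\}$. Lemma 3.2 gives the two inclusions and shows that $V=\{\varphi=0\}$.

We work in the coordinates $w$, with $F(w)=BP(Mw)$, on the open set $U=\{0<\varphi<2\}$. Call a pair $(j,i)$ active if $j$ is active for $F(w)$ and $i$ is active for $w$. At a point where $(j,i)$ is active, $\log\varphi$ takes the same value as the function

$$h_{ji}=\log\bigl(\mu^{-n-2-j}\nu^{id}\,|F_j(w)/w_i^d|\bigr),$$

which is smooth near that point.

At each point of $U$, lemma 3.1 provides a vector $\dot w$ with $\dot w_i=0$ for all active $i$ and $DF_j(w)\dot w=-2F_j(w)$ for all active $j$. Along the corresponding tangent vector, every active $h_{ji}$ has derivative $-2$. A pair which is inactive at a point stays inactive nearby. A partition of unity therefore gives a smooth vector field $X$ on $U$ such that $dh_{ji}(X)<-1$ wherever $(j,i)$ is active.

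Let $x(t)$ be an integral curve of $X$. For $t$ slightly larger than $t_0$, a pair active at $x(t)$ is also active at $x(t_0)$. Hence

$$\log\varphi(x(t))<\log\varphi(x(t_0))-(t-t_0).$$

The continuous function $\log\varphi(x(t))+t$ is therefore decreasing.

Let $0<\epsilon'<\epsilon\le1$. The set $\{\epsilon'\le\varphi\le\epsilon\}$ is a compact subset of $U$. An integral curve starting in it reaches the level $\epsilon'$ at a unique finite time. This time depends continuously on the starting point, because $\varphi$ is strictly decreasing along the flow. Stopping the flow at that time gives a strong deformation retraction of $N(\epsilon)$ onto $N(\epsilon')$.

If $V$ is empty, then $N(\epsilon')$ is empty for small $\epsilon'$, and so is $N(\epsilon)$. Otherwise the triangulation theorem [2, section 9.2] provides a retraction $r$ of some neighbourhood of $V$ onto $V$. By compactness, the distance from $x$ to $r(x)$ tends to zero uniformly on $N(\epsilon')$ as $\epsilon'\to0$. For small $\epsilon'$, the shortest Fubini–Study geodesic from $x$ to $r(x)$ is thus unique, depends continuously on $x$, and stays in $N(\epsilon)$. Following first the flow and then these geodesics gives a strong deformation retraction of $N(\epsilon)$ onto $V$.

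Finally, for $\epsilon\le\eta$ we have

$$V\subset T(\eta\epsilon)\subset N(\epsilon)\subset T(\epsilon)\subset N(1).$$

The retraction of $N(1)$ onto $V$ restricts to $T(\epsilon)$, so $\mathrm H_*(V)\to \mathrm H_*(T(\epsilon))$ is injective. Its image equals that of $\mathrm H_*(N(\epsilon))$, and hence also that of $\mathrm H_*(T(\eta\epsilon))$. □

## 4. Separation and the classical homotopy

Set one homogeneous coordinate equal to $1$. In this section $x\in\mathbb C^n$ denotes the remaining coordinates, $f(x)$ the resulting system, and $W_j$ the trace of $V_j$ on this chart. The $W_j$ are pairwise disjoint algebraic sets. Put

$$\Gamma=n(n+1)d^n\log(21n^2dL).$$

**Proposition 4.1**

*There are numbers $\epsilon_1,\ldots,\epsilon_k\in(0,1]$ with $\sum_j\log(1/\epsilon_j)\le4\Gamma$ such that*

$$\|x^1-x^0\|\ge\frac{\epsilon_j}{3dL}$$

*whenever $x^0\in W_j$, $\|x^0\|\le1$ and $x^1\in W_{j'}$ with $j'\ne j$.*

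For the proof we take matrices $A\in\mathbb C^{n\times n}$ and $B\in\mathbb C^{n\times s}$, unrelated to those of the preceding sections, and a vector $w\in\mathbb C^n$. We consider the linear homotopy

$$H(x,t)=g(x)+t\bigl(Q(x)-w\bigr),\qquad g=Bf,\qquad Q(x)=(x_1^d,\ldots,x_n^d)+Ax.$$

Let $\mathcal J=\det D_xH$, with formal degree $n(d-1)$ in $x$, and let

$$\Delta=\mathrm{Res}(\mathcal J,H_1,\ldots,H_n)\in\mathbb Z[A,B,w,t].$$

By Euler's identity, a zero of $H$ at infinity is also a zero of the homogenization of $\mathcal J$. So $\Delta\ne0$ exactly when $H(\cdot,t)$ has $d^n$ simple zeros in $\mathbb C^n$ and none at infinity. This holds for the system $x_i^d=1$. We may therefore write

$$\Delta=t^\kappa\bigl(\Delta_0(A,B,w)+t\Delta_1(A,B,w)+\cdots\bigr),\qquad\Delta_0\ne0.$$

Let $\mathbb T$ be the torus $|w_1|=\cdots=|w_n|=18n^2$, with its invariant probability measure. Suppose that $w\in\mathbb T$ and that $t$ and the entries of $A$ and $B$ have modulus $1$. Then $|H_i|_1\le21n^2L$ and $|\mathcal J|_1\le(21n^2dL)^n$. Lemma 1.1(2) gives

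$$\log|\Delta|\le\Gamma.\tag{5}$$

**Lemma 4.2**

*Fix $A,B,w$ with $\Delta_0(A,B,w)\ne0$, and let $\beta\in\mathbb C$. Among the $d^n$ Puiseux series in $t-\beta$ which solve $H(x(t),t)=0$, at most $2\,\mathrm{ord}_\beta\Delta$ fail to be holomorphic at $\beta$.*

*Proof*

Write $\mathrm{ord}$ for the order at $\beta$. The order of a vector is the least order of its entries. For a branch $x$ put

$$a(x)=\max(0,-\mathrm{ord}\,x),\qquad\iota(x)=\mathrm{ord}\,\mathcal J(x(t),t)+n(d-1)a(x)\ge0.$$

Let $R(t)$ be the resultant of the leading forms of $H$. Apply (1) with a generic polynomial $G_0$ of degree one. The left side is a polynomial in $t$, so $\mathrm{ord}\,R\ge\sum_xa(x)$. Applying (1) with $G_0=\mathcal J$ now gives $\mathrm{ord}\,\Delta\ge\sum_x\iota(x)$. It suffices to prove that $\iota(x)\ge1/2$ for a branch which is not holomorphic.

Differentiation gives $\mathcal J\dot x=-\mathrm{adj}(D_xH)\,\partial_tH$. The right side has degree at most $n(d-1)+1$ in $x$. Hence

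$$\iota(x)+\mathrm{ord}\,\dot x\ge-a(x).$$

If $a(x)>0$, then $\mathrm{ord}\,\dot x=-a(x)-1$ and so $\iota(x)\ge1$.

If $a(x)=0$, let $q>0$ be the smallest nonintegral exponent occurring in $x$. When $q\le1/2$ we have $\mathrm{ord}\,\dot x=q-1$, so $\iota(x)\ge1-q\ge1/2$. When $q>1/2$, let $\tilde x$ be the branch obtained after one turn around $\beta$. Then $\mathrm{ord}(\tilde x-x)=q$. As in [17, lemma 4.2], Taylor's formula between the two zeros gives

$$D_xH(x,t)(\tilde x-x)=O(\|\tilde x-x\|^2).$$

Multiplying by the adjugate matrix, we get $\iota(x)+q\ge2q$. So $\iota(x)>1/2$. □

*Proof of proposition 4.1*

**(a) Choice of $A$ and $B$.** The set of $(x,B)$ with $f(x)\ne0$ and $Bf(x)=0$ has dimension $ns$. For generic $B$, the zero set of $g$ is thus the disjoint union of $W_1,\ldots,W_k$ and a finite set $W_0$.

Given $B$, the map $(x,v)\mapsto v+Q(x)$ is proper on $C(g)$ for generic $A$. This follows from lemmas 1.2 and 1.3(1), after the change of variables $v_i\mapsto v_i+x_i^d$.

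Both properties hold for almost all $(A,B)$ with entries of modulus $1$. The mean of $\log|\Delta_0|$ over such matrices and over $w\in\mathbb T$ is the logarithmic Mahler measure of a nonzero integer polynomial, so it is nonnegative. We can therefore fix $A$ and $B$, with entries of modulus $1$, which have both properties and satisfy

$$\int_{\mathbb T}\log|\Delta_0(A,B,w)|\,dw\ge0.\tag{6}$$

**(b) Grouping the paths by their end component.** By properness, the set

$$X=\{x:\ (x,v)\in C(g)\text{ and }\|v+Q(x)\|\le19n^2\text{ for some }v\}$$

is a compact subset of $\{g=0\}$. Choose bounded open sets $U_j\supset X\cap W_j$, $0\le j\le k$, with pairwise disjoint closures.

There is $t_0>0$ such that $H(\cdot,t)$ has no zero on any $\partial U_j$ when $0<|t|<t_0$ and $\|w\|\le19n^2$. Indeed, a zero satisfies $g(x)/t=w-Q(x)$. Zeros on $\partial U_j$ with $t\to0$ would thus accumulate at a point of $X\cap\partial U_j$, and this set is empty.

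Consequently the zeros in $U_j$ form a finite branched covering, possibly empty, of the domain $\|w\|<19n^2$, $0<|t|<t_0$. For $1\le j\le k$ define

$$\Phi_j(z;w,t)=\prod_{x\in U_j,\ H(x,t)=0}(z_0+z_1x_1+\cdots+z_nx_n),$$

counting multiplicities. The coefficients of this polynomial in $z$ are bounded holomorphic functions, so they extend across $t=0$. Write $\Phi_j=\sum_l\Phi_{jl}(w)t^l$, regarding $\Phi_{jl}(w)$ as a vector of coefficients. Let $r_j(w)$ be the radius of convergence in $t$, and put $u_j(w)=\log^+(1/r_j(w))$.

**(c) Counting singularities.** Fix $w\in\mathbb T$ with $\Delta_0\ne0$. If $r_j(w)<1$, choose a singular point $\beta_j$ of $\Phi_j$ on the circle $|t|=r_j(w)$. For a given $\beta$, let $\mathcal G$ be the set of $j$ with $\beta_j=\beta$.

Let $\Phi$ be the analogous product over all $d^n$ zeros. For small $t\ne0$, the polynomial $\prod_{j\in\mathcal G}\Phi_j$ divides $\Phi$. Both are monic in $z_0$. By analytic continuation of the remainder, the divisibility persists wherever $0<|t|<|\beta|$ and $\Delta\ne0$. There $\Phi$ is squarefree.

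So on the part of a small disc around $\beta$ where $|t|<|\beta|$, the $\Phi_j$ with $j\in\mathcal G$ are products over pairwise disjoint sets of branches. Each of these sets contains a branch which is not holomorphic at $\beta$, since $\beta$ is singular for $\Phi_j$. Lemma 4.2 gives $\#\mathcal G\le2\,\mathrm{ord}_\beta\Delta$. By Jensen's formula and (5),

$$\sum_ju_j(w)\le2\sum_{0<|\beta|<1}\mathrm{ord}_\beta\Delta\cdot\log\frac1{|\beta|}\le2\bigl(\Gamma-\log|\Delta_0|\bigr).$$

Define $\epsilon_j$ by $\log(1/\epsilon_j)=2\int_{\mathbb T}u_j$. Then (6) gives $\sum_j\log(1/\epsilon_j)\le4\Gamma$.

**(d) Extension to all $w$.** For $l\ge1$, the functions $u_{jl}=l^{-1}\log^+\|\Phi_{jl}\|$ are nonnegative and plurisubharmonic. They are uniformly bounded by Cauchy's inequalities, and $\limsup_lu_{jl}=u_j$.

For $\|w\|\le6n$, the product Poisson kernel of $\mathbb T$ is at most $\bigl(\frac{3n+1}{3n-1}\bigr)^n\le2$. The reverse Fatou lemma gives

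$$\limsup_l\ \sup_{\|w\|\le6n}u_{jl}(w)\le2\limsup_l\int_{\mathbb T}u_{jl}\le\log\frac1{\epsilon_j}.$$

Hence the series $\Phi_j$ is holomorphic for $\|w\|<6n$ and $|t|<\epsilon_j$.

**(e) Separation.** Suppose that $x^0,x^1$ are as in the statement and that $\|x^1-x^0\|<\epsilon_j/(3dL)$. On the segment joining them we have

$$\|x\|\le1+\frac1d,\qquad\|Q(x)\|\le3+\frac{3n}2,\qquad\|g(x)\|\le3dL\|x^1-x^0\|=:t_1<\epsilon_j.$$

Taking $v=0$ in the definition of $X$ shows that $x^0\in U_j$ and $x^1\in U_{j'}$.

Put $w(x,t)=g(x)/t+Q(x)$ and

$$\Omega=\{(x,t):0<|t|<\epsilon_j,\ \|w(x,t)\|<6n\}.$$

For $\zeta\in\mathbb C^n$, the function

$$\chi_\zeta(x,t)=\Phi_j\bigl((-\zeta\cdot x,\zeta);w(x,t),t\bigr)$$

is holomorphic on $\Omega$ by (d). The point $x$ is a zero of $H(\cdot,t)$ for the parameter $w(x,t)$. So for $(x,t)\in\Omega$ with $|t|<t_0$, all the $\chi_\zeta$ vanish at $(x,t)$ if and only if $x\in U_j$.

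Take $0<t_2<\min(t_0,t_1)$. The polygonal path through

$$(x^0,t_2),\quad(x^0,t_1),\quad(x^1,t_1),\quad(x^1,t_2)$$

lies in $\Omega$, since $\|w(x,t)\|\le4+3n/2<6n$ along it. Each $\chi_\zeta$ vanishes in a neighbourhood of the first point. By the identity theorem it vanishes at the last point. Thus $x^1\in U_j$, which contradicts $x^1\in U_{j'}$. □

We now deduce part (2) of the main theorem. Let $\epsilon_j^{(i)}$ be the numbers given by proposition 4.1 in the chart $x_i=1$. Choose $x\in V_j$ and $x'\in V\setminus V_j$ at distance $\delta_j$. We can take representatives with $x_i=\|x\|=1$ for some $i$ and

$$\|x-x'\|\le\gamma:=\sqrt{n+1}\,\delta_j.$$

If $\gamma\le1/2$, then $\|x'/x'_i-x\|\le4\gamma$, and so $4\gamma\ge\epsilon_j^{(i)}/(3dL)$. This last inequality is trivial if $\gamma>1/2$. In both cases

$$\log\frac1{\delta_j}\le\log\bigl(12\sqrt{n+1}\,dL\bigr)+\sum_{i=0}^n\log\frac1{\epsilon_j^{(i)}}.$$

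Bézout's inequality gives $k\le d^n$ [12, section 12.3]. Summing over $j$, we obtain

$$\sum_j\log\frac1{\delta_j}\le d^n\log\bigl(12\sqrt{n+1}\,dL\bigr)+4(n+1)\Gamma\le4(n+1)^3d^n\log(21n^2dL).\qquad\square$$

## 5. Sharpness

Part (3) follows from a system which combines repeated powering with a polynomial of Mignotte's type [15].

**Example 5.1**

For an integer $a\ge4$, consider

$$x_0^{d-1}x_{i+1}-x_i^d=0\quad(1\le i<n),\qquad x_n^d-x_0^{d-2}(ax_1-x_0)^2=0.$$

Here $L=(a+1)^2+2n-1$. Put $D=d^n$. In the chart $x_0=1$, the solutions are the points $(\xi,\xi^d,\ldots,\xi^{d^{n-1}})$ with $\xi^D=(a\xi-1)^2$. There are finitely many of them, so each is a connected component of $V$.

By the intermediate value theorem, the equations $a\xi-1=\pm\xi^{D/2}$ have solutions with $0<\xi_-<1/a<\xi_+<2/a$. These satisfy $\xi_+-\xi_-\le(2/a)^{D/2}$. Every positive integer power of $\xi$ is $1$-Lipschitz on $[0,1/2]$. The two corresponding solutions are therefore within $(2/a)^{D/2}$ of each other in the max-norm.

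On the segment joining them we have

$$\psi\le dL(2/a)^{D/2}=L^{1-D/4+o(1)}\qquad(a\to\infty).$$

A retraction onto $V$ would map this segment to a path in $V$ joining two distinct components, which is impossible. Moreover every $\delta_j$ is at most $1$, so

$$\delta_1\cdots\delta_k\le n(2/a)^D=L^{-D/2+o(1)}.\qquad\square$$

## 6. Application to exclusion algorithms

Projective space is the union of the $n+1$ polydiscs $\{x_i=1,\ \|x\|\le1\}$. Let $0<r\le1/d$. Cover each polydisc, in its chart, by finitely many closed max-norm balls of radius $r$ whose centres lie in the polydisc. If $y$ belongs to the ball of centre $x$, Taylor's formula gives

$$\|P(y)-P(x)\|\le L\bigl((1+r)^d-1\bigr)\le2dLr.\tag{7}$$

We exclude the ball when $\|P(x)\|>3dLr$. By (7), an excluded ball contains no solution. Let $E_r\subset\mathbb P^n(\mathbb C)$ be the union of the remaining balls.

**Corollary 6.1**

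*Let $0<r\le\eta/(5dL)$ and $0<r'\le\eta r/5$. Then $V\subset E_{r'}\subset E_r$, the set $V$ is a retract of $E_r$, and*

$$\mathrm H_*(V)\cong\operatorname{im}\bigl(\mathrm H_*(E_{r'})\to \mathrm H_*(E_r)\bigr).$$

*Proof*

Inequality (7) gives $T(dLr)\subset E_r\subset T(5dLr)$, and the same holds for $r'$. By the main theorem,

$$V\subset E_{r'}\subset T(\eta\,dLr)\subset N(dLr)\subset T(dLr)\subset E_r\subset T(\eta)\subset N(1).$$

Both $N(dLr)$ and $N(1)$ deformation retract onto $V$, and we conclude as at the end of section 3. □

Thus $O(n^2(2d-1)^n(\log L+nd\log d))$ successive halvings of the radius suffice to determine the homology of $V$, whatever its singularities. This bounds the depth of the subdivision. The number of remaining balls can be exponential in that depth when $V$ has positive dimension.
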